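\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort&compress,square,numbers]{natbib}
\usepackage{enumerate}
\usepackage[scale={0.74,0.78}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\fcal}{\mathcal{F}}
\newcommand{\tfcal}{\widetilde{\mathcal{F}}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\ebb}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title{Local Rademacher Complexity Bounds\\ without Symmetrization or Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the theorem of Lei, Ding and Bi that bounds a local Rademacher complexity by an empirical local complexity and a covering number. The original proof controls the empirical norms of all functions in the local class, using symmetrization and the contraction principle. We show that only the norm of the maximizer of the Rademacher sum matters, and we bound it by deleting one observation. The proof quotes no result from empirical process theory, and it lowers the constant $8$ in the theorem to $4$.
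\end{abstract}

\section{Introduction}
The generalization error of a learning algorithm depends on the size of the class from which it selects a model, and Rademacher complexity is a standard measure of this size. Fast learning rates are obtained by measuring only the functions with a small second moment, which leads to \emph{local} Rademacher complexities~\citep{koltchinskii2000,bartlett2005}. Estimating these by covering numbers meets a basic obstacle: the constraint on the functions refers to the true distribution, whereas the covers are built on the sample.

\citet{mendelson2002,mendelson2003} overcame this obstacle under several particular entropy conditions, and \citet{vaart2011} did so for classes with a finite uniform entropy integral. \citet{lei2016} proved a single inequality that holds for every uniformly bounded class and at every covering scale. All these arguments pass through the largest empirical norm in the local class, which is controlled by symmetrization followed by the contraction principle~\citep{ledoux1991}. We know of no earlier proof of the inequality of \citep{lei2016} that avoids this step.

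In this paper we remove the step. If each ball of the cover is represented by its element of least empirical norm, then the bound involves the norm of just one function, the maximizer of the Rademacher sum. This norm can be estimated in a few lines by comparison with the maximizer obtained when one observation is left out. We adapt the comparison from work on the concentration of suprema~\citep{bousquet2002,boucheron2013}, and we combine it with the offset Rademacher averages of \citep{rakhlin2014,liang2015}. Remark~\ref{rem:credit} specifies what is borrowed.

Section~\ref{sec:statement} fixes the notation. Section~\ref{sec:results} states the results and compares the two approaches. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} concludes. A measurability point concerning uncountable classes is settled in the appendix.

\section{Statement of the problem}\label{sec:statement}
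Let $X_1,\ldots,X_n$ have law $P$ on a space $\xcal$, let $\sigma_1,\ldots,\sigma_n$ be uniform on $\{-1,1\}$, and let all these variables be independent. We write $Pf=\int f\,\mathrm{d}P$ and $P_nf=\frac1n\sum_{i=1}^nf(X_i)$. The symbol $\ebb_\sigma$ stands for the average over the signs with the sample held fixed. For a nonempty class $\fcal$ of measurable real functions on $\xcal$, put $\tfcal:=\{f-g:f,g\in\fcal\}$. As is implicit in \citep{lei2016}, suprema of Rademacher sums are taken to be measurable.

\begin{definition}[Covering number]
$\ncal(\epsilon,\fcal,\|\cdot\|_{L_2(P_n)})$ is the least number of closed $L_2(P_n)$-balls of radius $\epsilon$, centered in $\fcal$, whose union contains $\fcal$. Its supremum over all $n$ and all samples is denoted by $\ncal(\epsilon,\fcal,\|\cdot\|_2)$.
\end{definition}

\begin{definition}[Rademacher complexity]
Put
\[
R_nf:=\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad R_n\fcal:=\sup_{f\in\fcal}R_nf.
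\]
The Rademacher complexity of $\fcal$ is $\ebb R_n\fcal$.
\end{definition}

The problem is to bound the local complexity $\ebb R_n\{f\in\fcal:Pf^2\leq r\}$ in terms of covering numbers and of a complexity whose constraint involves $P_n$ in place of $P$.

\section{Estimating local Rademacher complexities}\label{sec:results}
\subsection{Local Rademacher complexity bounds}
Suppose that the functions of $\fcal$ are bounded by $b$, and let $\gcal=\{f\in\fcal:Pf^2\leq r\}$. \citet{lei2016} enclose $\gcal$ in an empirical ball of random radius and apply Massart's lemma to a cover of that ball. They then need the estimate
\begin{equation}\label{eq:radius}
\ebb\sup_{f\in\gcal}P_nf^2\leq r+2\ebb R_n\{f^2:f\in\gcal\}\leq r+4b\,\ebb R_n\gcal,
\end{equation}
in which the first step is symmetrization and the second is contraction. We use instead a statement about one function.

\begin{lemma}\label{lem:maximizer}
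Let $\gcal$ be a finite nonempty class with $\|f\|_\infty\leq b$ and $Pf^2\leq r$ for all $f\in\gcal$. Let $\hat f$ maximize $R_nf$ over $\gcal$, with ties broken by a fixed ordering of $\gcal$. Then
\[
\ebb P_n\hat f^2\leq r+2b\,\ebb R_n\gcal.
\]
\end{lemma}

This is enough, because the covering argument can be arranged to charge each function for its own empirical norm only.

\begin{lemma}\label{lem:cover}
Fix the sample, and let $\gcal$ be a finite nonempty subset of $\fcal$. For all $\epsilon,u>0$,
\[
\ebb_\sigma\max_{f\in\gcal}\Big[R_nf-\frac{P_nf^2}{2u}\Big]\leq\ebb_\sigma R_n\{f\in\tfcal:P_nf^2\leq\epsilon^2\}+\frac{u\log\ncal(\epsilon/2,\fcal,\|\cdot\|_{L_2(P_n)})}{n}.
\]
\end{lemma}

Evaluating the bracket at $\hat f$ leads to the main result. It is Theorem~2 of \citep{lei2016} (arXiv numbering), with the same hypotheses and with $4b$ in place of $8b$.

\begin{theorem}[Main theorem]\label{thm:main}
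If $\|f\|_\infty\leq b$ for all $f\in\fcal$, then for every $r\geq0$,
\begin{multline}\label{eq:main}
\ebb R_n\{f\in\fcal:Pf^2\leq r\}\leq\inf_{\epsilon>0}\Bigg[2\ebb R_n\{f\in\tfcal:P_nf^2\leq\epsilon^2\}\\
+\frac{4b\log\ncal(\epsilon/2,\fcal,\|\cdot\|_2)}{n}+\sqrt{\frac{2r\log\ncal(\epsilon/2,\fcal,\|\cdot\|_2)}{n}}\Bigg].
\end{multline}
\end{theorem}

\subsection{Comparison with earlier work}
\begin{remark}
The proof differs from that of \citep{lei2016} in three respects.
\begin{enumerate}[(1)]
\item The symmetrization inequality and the contraction principle are neither quoted nor reproved. There is no ghost sample, no induction over coordinates and no process indexed by the squares $f^2$. One comparison of two maximizers does their work. This is the main simplification.
\item There is no enlarged class with a random radius. The cover of $\fcal$ is used directly, together with the one-line exponential moment computation that also underlies Massart's lemma.
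\item The resulting inequality for the local complexity is linear rather than quadratic.
\end{enumerate}
\end{remark}

\begin{remark}
Lemma~\ref{lem:maximizer} cannot be obtained by sharpening Eq.~\eqref{eq:radius}, because the constant $4$ there is optimal. Indeed, let $P$ be uniform on $[0,1]$, let $0<\delta<b$, and let $\gcal$ consist of the functions equal to $b$ at no more than $n$ points and to $b-\delta$ elsewhere. Then $Pf^2=r:=(b-\delta)^2$ on $\gcal$ and $\ebb R_n\gcal=\delta/2$, while
\[
\sup_{f\in\gcal}P_nf^2=b^2=r+(4b-2\delta)\,\ebb R_n\gcal.
\]
\end{remark}

\begin{remark}\label{rem:credit}
Splitting a function into an element of a cover and a remainder in $\tfcal$ is taken from \citep{lei2016}. The device in Lemma~\ref{lem:maximizer}, namely deleting one observation and using the monotonicity of $t^2-2bt$, is the one behind the variance term in Bousquet's concentration inequality~\citep{bousquet2002}; see also the variance bounds in \citep[Chapter~11]{boucheron2013}. There it controls the increments of a supremum, and here it controls the values of the maximizer. Subtracting a quadratic term from a Rademacher sum, and the bound for finite classes in Eq.~\eqref{eq:finite} below, come from \citet{rakhlin2014} and \citet{liang2015}. The latter paper also has a covering bound similar to Lemma~\ref{lem:cover}, with an entropy term four times as large. Representatives of least norm avoid that loss. The contribution of the present paper is the observation that these devices, applied to the maximizer, make Eq.~\eqref{eq:radius} unnecessary.
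\end{remark}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:maximizer}]
Let $\hat f_i$ maximize $\sum_{j\neq i}\sigma_jf(X_j)$ over $\gcal$, with ties broken by the same ordering. Passing from $\hat f_i$ to $\hat f$ does not decrease the full sum and does not increase the sum over $j\neq i$. Hence
\[
\sigma_i\hat f_i(X_i)\leq\sigma_i\hat f(X_i)\leq b.
\]
The function $\phi(t):=t^2-2bt$ decreases on $(-\infty,b]$, and $\hat f_i$ is independent of $(X_i,\sigma_i)$. Therefore
\[
\ebb\big[\hat f(X_i)^2-2b\sigma_i\hat f(X_i)\big]\leq\ebb\big[\hat f_i(X_i)^2-2b\sigma_i\hat f_i(X_i)\big]=\ebb\big[P\hat f_i^2\big]\leq r.
\]
Averaging over $i$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $N$ be the covering number in the statement, which we may assume finite, and cover $\fcal$ by $N$ balls of radius $\epsilon/2$. In each ball that meets $\gcal$, pick an element of $\gcal$ of least $L_2(P_n)$-norm. These elements form a set $V$ with $|V|\leq N$ that does not depend on the signs. For every $f\in\gcal$ there is $g\in V$ with $P_n(f-g)^2\leq\epsilon^2$ and $P_ng^2\leq P_nf^2$. Writing $R_nf=R_n(f-g)+R_ng$, we get
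\[
R_nf-\frac{P_nf^2}{2u}\leq R_n\{w\in\tfcal:P_nw^2\leq\epsilon^2\}+M,\qquad M:=\max_{g\in V}\Big[R_ng-\frac{P_ng^2}{2u}\Big].
\]
By Jensen's inequality and $\cosh t\leq e^{t^2/2}$,
\begin{equation}\label{eq:finite}
e^{n\ebb_\sigma M/u}\leq\ebb_\sigma e^{nM/u}\leq\sum_{g\in V}\prod_{i=1}^n\cosh\Big(\frac{g(X_i)}{u}\Big)e^{-g(X_i)^2/(2u^2)}\leq N.
\end{equation}
Thus $\ebb_\sigma M\leq(u\log N)/n$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon>0$, let $\gcal:=\{f\in\fcal:Pf^2\leq r\}$, and put
\[
\rho:=\ebb R_n\gcal,\qquad A:=\ebb R_n\{f\in\tfcal:P_nf^2\leq\epsilon^2\},\qquad h:=\frac{\log\ncal(\epsilon/2,\fcal,\|\cdot\|_2)}{n}.
\]
We may assume that $\gcal$ is nonempty and $h<\infty$. Note that $A\geq0$, since $0\in\tfcal$. If $\gcal$ is finite, we evaluate the bracket of Lemma~\ref{lem:cover} at $\hat f$, integrate over the sample and apply Lemma~\ref{lem:maximizer}. This gives
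\begin{equation}\label{eq:linear}
\rho-\frac{r+2b\rho}{2u}\leq A+uh\qquad\text{for all }u>0.
\end{equation}
For countable $\gcal$, Eq.~\eqref{eq:linear} follows by monotone convergence along finite subsets. For uncountable $\gcal$, the same argument applies to approximate maximizers, as written out in Appendix~\ref{sec:appendix}.

Now take $u=2b+s$ with $s>0$ and solve for $\rho$. Since $(2b+s)^2\leq(b+s)(4b+s)$,
\[
\rho\leq\frac{(2b+s)A+(2b+s)^2h+r/2}{b+s}\leq2A+4bh+sh+\frac{r}{2s}.
\]
The infimum of $sh+r/(2s)$ over $s>0$ is $\sqrt{2rh}$, which proves Eq.~\eqref{eq:main}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
To pass from a constraint on $Pf^2$ to a constraint on $P_nf^2$ in the theorem of \citet{lei2016}, one does not need to compare the two norms uniformly over the class. It suffices to compare them at the maximizer of the Rademacher sum, where deleting one observation does the job. The resulting proof is self-contained and halves the term of order $1/n$.

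\appendix
\section{Uncountable classes}\label{sec:appendix}
In an uncountable class a maximizer need not exist or be measurable. We verify Eq.~\eqref{eq:linear} for an arbitrary nonempty $\gcal$, keeping the notation of Section~\ref{sec:proofs} and making no measurable selection. Fix $\eta>0$ and put
\[
S:=nR_n\gcal,\qquad S_i:=\sup_{f\in\gcal}\sum_{j\neq i}\sigma_jf(X_j),\qquad T_i:=S-S_i-\eta.
\]

First fix the sample. For each of the $2^n$ sign vectors choose $\hat f\in\gcal$ with $nR_n\hat f\geq S-\eta$. Then $T_i\leq\sigma_i\hat f(X_i)\leq b$, so the monotonicity of $\phi$ gives $nP_n\hat f^2\leq2bS+\sum_i\phi(T_i)$. Lemma~\ref{lem:cover}, applied to the finitely many chosen functions, yields
\begin{equation}\label{eq:general}
\ebb_\sigma\Big[\frac{S-\eta}{n}-\frac{2bS+\sum_i\phi(T_i)}{2un}\Big]\leq\ebb_\sigma R_n\{f\in\tfcal:P_nf^2\leq\epsilon^2\}+uh.
\end{equation}
The chosen functions do not appear in this inequality, so it can be integrated over the sample.

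Next fix $(X_j,\sigma_j)_{j\neq i}$ and choose $g\in\gcal$ with $\sum_{j\neq i}\sigma_jg(X_j)\geq S_i-\eta$. Then $\sigma_ig(X_i)-2\eta\leq T_i\leq b$, so $\phi(T_i)\leq\phi(\sigma_ig(X_i)-2\eta)$. The mean of the right side over $(X_i,\sigma_i)$ is $Pg^2+4b\eta+4\eta^2$. By Fubini's theorem, $\ebb\phi(T_i)\leq r+4b\eta+4\eta^2$. Integrating Eq.~\eqref{eq:general} and letting $\eta\to0$ gives Eq.~\eqref{eq:linear}.\qed

\begin{thebibliography}{11}

\bibitem[Bartlett et~al.(2005)]{bartlett2005}
P.~Bartlett, O.~Bousquet, and S.~Mendelson.
\newblock Local Rademacher complexities.
\newblock \emph{Ann. Stat.}, 33(4):1497--1537, 2005.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford Univ. Press, Oxford, 2013.

\bibitem[Bousquet(2002)]{bousquet2002}
O.~Bousquet.
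\newblock A Bennett concentration inequality and its application to suprema of empirical processes.
\newblock \emph{C. R. Math. Acad. Sci. Paris}, 334(6):495--500, 2002.

\bibitem[Koltchinskii and Panchenko(2000)]{koltchinskii2000}
V.~Koltchinskii and D.~Panchenko.
\newblock Rademacher processes and bounding the risk of function learning.
\newblock In \emph{High Dimensional Probability II}, pages 443--458. Birkh\"auser, Boston, 2000.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
\newblock \emph{Probability in Banach Spaces: Isoperimetry and Processes}.
\newblock Springer-Verlag, Berlin, 1991.

\bibitem[Lei et~al.(2016)]{lei2016}
Y.~Lei, L.~Ding, and Y.~Bi.
\newblock Local Rademacher complexity bounds based on covering numbers.
\newblock \emph{Neurocomputing}, 218:320--330, 2016. arXiv:1510.01463.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
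\newblock Learning with square loss: Localization through offset Rademacher complexity.
\newblock In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem[Mendelson(2002)]{mendelson2002}
S.~Mendelson.
\newblock Improving the sample complexity using global data.
\newblock \emph{IEEE Trans. Inf. Theory}, 48(7):1977--1991, 2002.

\bibitem[Mendelson(2003)]{mendelson2003}
S.~Mendelson.
\newblock A few notes on statistical learning theory.
\newblock In \emph{Advanced Lectures on Machine Learning}, Lect. Notes Comput. Sci. 2600, pages 1--40. Springer-Verlag, Berlin, 2003.

\bibitem[Rakhlin and Sridharan(2014)]{rakhlin2014}
A.~Rakhlin and K.~Sridharan.
\newblock Online nonparametric regression.
\newblock In \emph{Conference on Learning Theory}, 2014. arXiv:1402.2594.

\bibitem[van~der Vaart and Wellner(2011)]{vaart2011}
A.~van~der Vaart and J.~A. Wellner.
\newblock A local maximal inequality under uniform entropy.
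\newblock \emph{Electron. J. Stat.}, 5:192--203, 2011. arXiv:1012.5533.

\end{thebibliography}

\end{document}
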